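# Tensor Programs with Exchangeable Weights: One Shuffle of the Columns Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Master Theorem of Yang (2019) computes the infinite-width limit of feedforward and recurrent networks with i.i.d. Gaussian weights. We prove a Master Theorem for weights that need be neither Gaussian nor independent: each may be a deterministic matrix of bounded operator norm whose columns are shuffled once. The limit is explicit and in general non-Gaussian. It depends only on the sums, lengths and large entries of the rows, and convergence of these statistics is necessary as well as sufficient. In particular, we determine exactly which such weights have Yang's Gaussian limit. The nonlinearities are required to be almost everywhere continuous and of linear growth, and restrictions of both kinds are unavoidable in this generality. If the shuffle is replaced by a rotation, we allow all of Yang's nonlinearities and obtain a strict extension of his theorem.

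## 1 Introduction

Neal [15] showed that a wide shallow network with random weights is a Gaussian process (GP). Yang [20] reached all standard architectures, including recurrent ones, through a single limit theorem for programs in the language Netsor. This Master Theorem assumes i.i.d. Gaussian weights. The main universality results proved since keep either the independence of the entries [10, 18] or a strong delocalization, with every entry at most $n^{-1/2+o(1)}$ [9, 18]. Their conditions are only sufficient. Since orthogonal, sparse, block-diagonal and fast-transform weights are all in use, one would like to know:

> *Which weight matrices obey a Master Theorem, and which of them have the Gaussian limit?*

**Our Contributions.** We answer both questions for weights with exchangeable columns and bounded operator norm.

1. Theorem 5.2 gives the limit of a program with arbitrary weight sharing, with exponentially small deviation probabilities. It needs no independence, delocalization, limiting spectrum or rank stability.
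2. Theorem 5.4 shows that its hypothesis on the rows is necessary.
3. Corollary 5.5 characterizes the Gaussian limit by three elementary conditions. For example, any orthogonal matrix with vanishing entries qualifies after a random signed permutation of its columns.
4. Theorem 5.7 treats rotation-invariant weights and all controlled nonlinearities.

**Relation of This Paper with [20].** We work in the setting of [20, Theorem 5.4], with equal widths and no transposes. Theorem 5.7 contains that theorem. Theorem 5.2 covers far more weights but fewer nonlinearities, and Appendix A shows that some such loss is forced.

## 2 Exchangeable Weights and Their Row Types

For an array $Y$ with $n$ rows, $\mathrm{emp}(Y)$ is the empirical law of the rows and $\|Y\|_n^2=\frac1n\sum_\alpha|Y_\alpha|^2$. We write $\mathcal W_2$ for the quadratic Wasserstein distance. Random elements $X_n$ of a metric space converge *exponentially* to $X$ if, for each $t>0$, there is $c>0$ with $\mathbb P(\mathrm{dist}(X_n,X)>t)\le e^{-cn}$ for all large $n$. This property is preserved by maps continuous at $X$. Constants never depend on $n$.

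Fix $R\ge1$. Let $\mathcal K$ be the set of measures

$$\kappa=s^2\delta_0+\sum_{k\ge1}c_k^2\,\delta_{c_k},\qquad s^2+\sum_kc_k^2\le R^2,$$

with the weak topology. It is compact: order the $c_k$ so that $|c_k|\le R/\sqrt k$, and extract a subsequence along which every $c_k$ and the total mass converge. The continuous functions $p_q(\kappa)=\int u^{q-2}\,\kappa(du)$, for integers $q\ge2$, separate its points.

**Definition 2.1.** The *type* of a row $w\in\mathbb R^n$ with $|w|\le R$ is

$$(\rho,\kappa)=\Big(\sum_\beta w_\beta,\ \sum_\beta w_\beta^2\,\delta_{w_\beta}\Big)\in\mathbb R\times\mathcal K .$$

Thus $p_q(\kappa)=\sum_\beta w_\beta^q$. In a limit of types, the $c_k$ are the entries that stay large, and $s^2$ is the squared length of the rest of the row.

**Assumption 2.2.** For each $n$ we are given a deterministic input array $x\in\mathbb R^{n\times d}$ and deterministic $n\times n$ matrices $A_1,\dots,A_r$ of operator norm at most $R$. The weights are

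$$W_\ell=A_\ell\Pi_\ell,$$

where the $\Pi_\ell$ are independent uniform permutation matrices. Attach to neuron $\alpha$ its input $x_\alpha$ and the types of row $\alpha$ of $A_1,\dots,A_r$. The empirical law of these data converges weakly to a law $\Lambda$ on $\mathbb R^d\times(\mathbb R\times\mathcal K)^r$. The second moments of the inputs and row sums converge to those under $\Lambda$.

Random weights with exchangeable columns reduce to this setting; see Remark 5.3. The following operation replaces the Gaussian law in [20].

**Definition 2.3.** Let $\lambda$ be a law on a Euclidean space, with finite second moment and mean $\bar\lambda$. Let $N_{\rho,\kappa}(\lambda)$ be the law of

$$\rho\,\bar\lambda+\sum_kc_k(H_k-\bar\lambda)+sG,\tag{1}$$

where the $H_k\sim\lambda$ and $G\sim\mathcal N(0,\mathrm{Cov}\,\lambda)$ are independent. The series converges in $L^2$. Put

$$\mathcal T(\lambda_1,\dots,\lambda_r)=\int\delta_x\otimes N_{\rho_1,\kappa_1}(\lambda_1)\otimes\dots\otimes N_{\rho_r,\kappa_r}(\lambda_r)\,d\Lambda .$$

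## 3 Recap: Why Weight Sharing Is Difficult

If $H$ has i.i.d. rows of law $\lambda$ and $w$ is a fixed row of type $(\rho,\kappa)$, then $w^\top H$ has law $N_{\rho,\kappa}(\lambda)$. In a recurrent network, however, the vector multiplied by $W$ depends on $W$. The proof in [20] handles this by Gaussian conditioning [4]: after finitely many products, most of $W$ is still a fresh Gaussian matrix.

A shuffled matrix has no such reserve. If $h$ has distinct coordinates, then $\Pi h$ reveals all of $\Pi$.

We therefore first quantize the nonlinearities. A finite-valued vector reveals only which values were sent to which columns, and the permutation remains uniform within the resulting classes. Feedback then acts only through the sizes of the classes, which converge. The operator norm bound lets us remove the quantization afterwards.

## 4 Netsor Programs in Normal Form

A program has $m$ lines, and line $j$ uses the matrix $W_{\ell(j)}$. Write $z^j_\alpha=(x_\alpha,g^1_\alpha,\dots,g^j_\alpha)$ and $L^j=\mathrm{emp}(z^j)$. Line $j$ computes

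$$h^j_\alpha=\phi_j(z^{j-1}_\alpha;L^{j-1}),\qquad g^j=W_{\ell(j)}h^j,\tag{2}$$

where $\phi_j$ is Borel.

*Netsor programs* are those in which $\phi_j$ ignores its second argument. Every program in [20, Theorem 5.4] has this form with standard Gaussian inputs: absorb linear combinations, weight variances, and the input mean and covariance into the nonlinearities and the test function. The second argument expresses the Moment rule of [20], which is needed for layer normalization and attention.

## 5 Computing the Infinite-Width Limit from the Row Types

**Definition 5.1.** Let $\mu_0$ be the input marginal of $\Lambda$. Given $\mu_{j-1}$, call $\phi_j$ *regular* if

- $|\phi_j(z;\nu)|\le C(1+|z|)$ for all $z$ and all $\nu$ in a $\mathcal W_2$-neighborhood of $\mu_{j-1}$, and
- $\phi_j$ is jointly continuous at $(z,\mu_{j-1})$ for $\mu_{j-1}$-almost every $z$.

In that case put $\mathring\phi_j=\phi_j(\cdot\,;\mu_{j-1})$. Let $\lambda^j_\ell$ be the law of $(\mathring\phi_i(Z):i\le j,\ \ell(i)=\ell)$ for $Z\sim\mu_{j-1}$, where each function reads only its own coordinates. Define

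$$\mu_j=\mathcal T(\lambda^j_1,\dots,\lambda^j_r),\tag{3}$$

with coordinates in program order. A program is *regular* if all its nonlinearities are.

Formula (1) commutes with coordinate projections, so $\mu_{j-1}$ is a marginal of $\mu_j$. Continuous functions of linear growth are always regular. This covers ReLU, pooling, skip connections, and LSTM and GRU cells. Attention with $1/n$ scaling and normalization with a positive stabilizing constant are also regular. So is a threshold whose location is not an atom of the limit law.

**Theorem 5.2 (Exchangeable Master Theorem).** *Under Assumption 2.2, every regular program satisfies $L^m\to\mu_m$ exponentially in $\mathcal W_2$. In particular, if $\psi$ is Borel, $\mu_m$-almost everywhere continuous, and $|\psi(z)|\le C(1+|z|^2)$, then*

$$\frac1n\sum_{\alpha=1}^n\psi(x_\alpha,g^1_\alpha,\dots,g^m_\alpha)\longrightarrow\int\psi\,d\mu_m$$

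*exponentially, and hence almost surely.*

Intuitively, a shuffled matrix acts as if it were fed an independent population of neurons, however often it is reused.

**Remark 5.3 (Random weights and inputs).** Let $(x,W_1,\dots,W_r)$ be random, with a law invariant under separate column permutations of the matrices. Suppose that almost surely it meets the norm bound for large $n$ and the convergence conditions of Assumption 2.2, with deterministic $R$ and $\Lambda$. Then the almost sure conclusion holds, however the widths are coupled.

Indeed, let $\pi_n(x,W)$ be the probability of a deviation larger than $t$ after a fresh shuffle. By the theorem, almost surely $\pi_n\le n^{-2}$ for large $n$. By invariance, the probability that $\pi_n\le n^{-2}$ and a deviation occurs is at most $n^{-2}$. Now apply Borel–Cantelli.

For standard Gaussian inputs independent of the weights, only the row types need checking. Their joint empirical law with the inputs then converges almost surely to the product law, together with second moments, by Hoeffding's inequality and the $\chi^2$ tail bound.

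In the next two results, $W_\ell=A_\ell\Pi_\ell$ with deterministic $\|A_\ell\|\le R$, and programs may use any number of independent standard Gaussian inputs.

**Theorem 5.4 (Converse).** *The following are equivalent.*

1. *The joint empirical law of the row types converges weakly, and that of the row sums converges in $\mathcal W_2$.*
2. *For every Netsor program with Lipschitz nonlinearities, $L^m$ converges in probability in $\mathcal W_2$ to a deterministic law.*

*Moreover, the limits in 2 determine the limit in 1.*

The limit in [20] is

$$\mathcal N(0,I_d\oplus\Sigma),\qquad\Sigma_{ij}=\mathbf 1\{\ell(i)=\ell(j)\}\ \mathbb E\,\mathring\phi_i(Z)\mathring\phi_j(Z),\tag{4}$$

where $Z$ has this same, recursively defined, law.

**Corollary 5.5 (Gaussian Criterion).** *Every Lipschitz Netsor program converges to (4), in probability in $\mathcal W_2$, if and only if*

- **(G1)** $\mathrm{emp}(A_1\mathbf 1,\dots,A_r\mathbf 1)\to\mathcal N(0,I_r)$ *in* $\mathcal W_2$,
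- **(G2)** $\frac1n\sum_\alpha\big(\sum_\beta(A_\ell)_{\alpha\beta}^2-1\big)^2\to0$ *for each* $\ell$,
- **(G3)** $\frac1n\sum_{\alpha,\beta}(A_\ell)_{\alpha\beta}^4\to0$ *for each* $\ell$.

*In that case every regular program converges to (4) almost surely. If the columns are also given independent fair signs, then (G1) follows almost surely from (G2) and (G3).*

*Proof.* The conditions say exactly that statement 1 of Theorem 5.4 holds with independent $\rho_\ell\sim\mathcal N(0,1)$ and $\kappa_\ell=\delta_0$. For these types, (1) is centered Gaussian with covariance $\bar\lambda\bar\lambda^\top+\mathrm{Cov}\,\lambda$, so (3) becomes (4). Theorem 5.2 gives sufficiency and Theorem 5.4 gives necessity. The last claim is Lemma B.2 applied to the sign vectors. ∎

**Corollary 5.6 (GP Kernel).** *In Theorem 5.2, let $y^i_\alpha=\chi_i(z^m_\alpha;L^m)$ for regular $\chi_1,\dots,\chi_k$, and let $v\sim\mathcal N(0,I_n)$ be independent. Then $(v^\top y^i/\sqrt n)_{i\le k}$ converges in law to $\mathcal N(0,K)$, where $K_{ij}=\int\mathring\chi_i\mathring\chi_j\,d\mu_m$.*

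*Proof.* Given the $y^i$, the output is Gaussian with covariance $y^{i\top}y^j/n$. By regularity, this is a function of $L^m$ that is continuous at $\mu_m$. ∎

A larger symmetry group permits rougher nonlinearities. As in [20], a Borel function $f$ is *controlled* if $|f(z)|\le\exp(C|z|^{2-\eta}+C)$ for some $C>0$ and $\eta\in(0,2)$.

**Theorem 5.7 (Rotations).** *Let $W_\ell=A_\ell O_\ell$, with independent Haar orthogonal $O_\ell$ and independent standard Gaussian inputs. Suppose the row lengths of the deterministic matrices $A_\ell$ tend to 1 uniformly, and $\|A_\ell\|^2\le n^{1-\varepsilon}$ for some $\varepsilon>0$ and all large $n$. Then for every Netsor program with controlled nonlinearities, every controlled $\psi$, and all $t,K>0$,*

$$\mathbb P\Big(\Big|\frac1n\sum_\alpha\psi(z^m_\alpha)-\mathbb E\,\psi(Z)\Big|>t\Big)=O(n^{-K}),$$

*where $Z$ has law (4).*

Gaussian matrices are rotation invariant and satisfy these conditions almost surely. The argument of Remark 5.3 therefore recovers [20, Theorem 5.4].

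**A Brief Guide to the Appendix.** Appendix A gives examples and counterexamples, and Appendix B develops the tools. Appendices C, D and E prove Theorems 5.2, 5.4 and 5.7.

## 6 Related Works

**Master Theorems.** Yang [21] added transposes for Gaussian weights. Golikov and Yang [10] allowed independent non-Gaussian entries with all moments, for smooth nonlinearities. The recent Wasserstein rates [1] and central limit theorem [19] concern Gaussian weights.

**Universality of Message Passing.** Following [3], the closest results are those of Dudeja, Lu and Sen [9] and Wang, Zhong and Fan [18]. For dependent entries they assume invariance under signs or signed permutations, together with entrywise bounds of order $n^{-1/2+o(1)}$. They cover iterations that use the transpose, which we do not. Without transposes, Corollary 5.5 reduces delocalization to the necessary condition (G3), and Theorem 5.2 gives the limit when even that fails. For polynomial observables, permutation-invariant matrices are described by Male's traffic independence [13]. Haar conditioning is used in [16].

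**Dependent Weights in Networks.** Limits for certain exchangeable weights appear in [14, 17], for feedforward networks with a new matrix in each layer. Fast structured recurrent weights were proposed in [8].

**Exchangeability.** Our row types and formula (1) adapt Kallenberg's description of processes with exchangeable increments [12]. Coupling a permutation with an independent sample goes back to Hájek [11]; our coupling has to survive feedback. Treating a reused connectivity as freshly drawn is the annealed approximation of Derrida and Pomeau [7]. Studying an operator through the empirical laws of its inputs and outputs follows the viewpoint of [2].

## 7 Conclusion

For weights with bounded norm and exchangeable columns, the row types decide whether programs have infinite-width limits and what those limits are. The Gaussian limit corresponds to exactly one law of types. With transposes or unbounded norms, row types no longer suffice, and we leave the classification in those settings open.

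## A Examples and Necessity of the Hypotheses

**Fast Weights.** An orthogonal matrix whose largest entry tends to 0 satisfies (G2) and (G3). For instance, take a block-diagonal matrix of discrete cosine transforms of sizes between $b_n$ and $2b_n$, where $b_n\to\infty$ arbitrarily slowly. After a signed shuffle, it has the same limits as a Gaussian matrix in all regular programs. It can be applied in $O(n\log b_n)$ operations.

**Sparse Weights.** Suppose every row and column has exactly $D$ nonzero entries, equal to $\pm D^{-1/2}$ with independent fair signs. The norm is at most $\sqrt D$. Here $s=0$ and $\rho=\sum_kc_k$, so (1) becomes $D^{-1/2}\sum_{k\le D}\pm H_k$. For fixed $D$ the limit is not (4).

**Continuity.** For i.i.d. entries $\pm n^{-1/2}$, all coordinates of $W\mathbf 1$ are algebraic numbers. The indicator of the algebraic numbers has empirical mean 1 and Gaussian mean 0. So Theorem 5.2 fails for bounded Borel functions.

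**Growth.** Take a sequence satisfying (G1)–(G3), and replace one row by a constant row with sum $\sqrt n/\log n$. The conditions still hold and the norm stays bounded. Yet $\frac1n\sum_\alpha|(W\mathbf 1)_\alpha|^{2+2\eta}\to\infty$ for each $\eta>0$. So the kernel of the activation $|z|^{1+\eta}$ diverges.

**Operator Norm.** Let $w$ be a unit vector with zero sum and vanishing entries. Let row $\alpha$ of $A$ be $w+\rho_\alpha\mathbf 1/n$, where the $\rho_\alpha$ are Gaussian quantiles. Then (G1)–(G3) hold. But for Gaussian $x$, the vector $Wx$ is asymptotically constant, with a random value.

**Transposes.** The fast weights above have the same limiting types as Gaussian weights. They give $\|W^\top Wx\|_n^2\to1$, whereas Gaussian weights give 2.

## B Theoretical Tools

### B.1 Probability Facts

**(F1)** [5, Theorem 6.7] Let $F$ be a function of independent variables, and let $F_i$ be its infimum over the $i$th variable. If $\sum_i(F-F_i)^2\le v$ everywhere, then $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/(2v)}$.

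**(F2)** [6, Theorem 1] Let $X$ be a centered Gaussian vector with covariance $T\preceq q\,\mathrm{diag}(T)$. For nonnegative measurable $f_\alpha$,

$$\mathbb E\prod_\alpha f_\alpha(X_\alpha)\le\prod_\alpha\big(\mathbb Ef_\alpha(X_\alpha)^q\big)^{1/q}.$$

**(F3)** Let $\omega$ be uniform on the sphere of radius $\sqrt n$ in a space $V$ of dimension $n'\le n$, and let $\xi\sim\mathcal N(0,\frac n{n'}I_V)$. If $B$ is linear of rank at most $n'-2$, then $\mathrm{law}(B\omega)\le C\sqrt n\,\mathrm{law}(B\xi)$.

To see (F3), regard $\omega$ as $\xi$ conditioned on $|\xi|^2=n$. For a $k$-dimensional projection, the density ratio is a value of the $\chi^2_{n'-k}$ density divided by the $\chi^2_{n'}$ density at $n'$. The first is at most $1/2$, and the second is at least $c/\sqrt{n'}$.

### B.2 Multiplying an Independent Sample

**Lemma B.1.** $\mathcal W_2(\mathcal T(\lambda_1,\dots,\lambda_r),\mathcal T(\lambda'_1,\dots,\lambda'_r))^2\le C\sum_\ell\mathcal W_2(\lambda_\ell,\lambda'_\ell)^2$.

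*Proof.* Apply (1) to the law of an optimal coupling $(H,H')$ of $\lambda_\ell$ and $\lambda'_\ell$. The difference of the two components has second moment

$$\rho^2|\mathbb E(H-H')|^2+p_2(\kappa)\operatorname{tr}\mathrm{Cov}(H-H')\le(\rho^2+R^2)\,\mathbb E|H-H'|^2 .$$

Sum over $\ell$ and integrate against $\Lambda$. ∎

**Lemma B.2.** *Let $H_1,\dots,H_r$ be independent arrays, where $H_\ell$ has $n$ i.i.d. rows from a fixed finitely supported law $\lambda_\ell$. Under Assumption 2.2,*

$$\mathrm{emp}(x,A_1H_1,\dots,A_rH_r)\to\mathcal T(\lambda_1,\dots,\lambda_r)$$

*exponentially in $\mathcal W_2$. If all $\lambda_\ell$ are centered, no assumption on the row sums is needed.*

*Proof.* Every $\mathcal W_2$-ball contains a neighborhood of its center defined by finitely many test functions $f$, each either in $C_c^\infty$ or equal to $|z|^2$. Fix such an $f$, and let $F(H)$ be its empirical average.

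*The mean.* We have $\mathbb EF=\int f\,d\mathcal T_n$, where $\mathcal T_n$ is defined like $\mathcal T(\lambda_1,\dots,\lambda_r)$, with the empirical law of the neuron data in place of $\Lambda$.

For a vector $\theta$ and $q\ge2$, the $q$th cumulant of the $\theta$-projection of (1) is $p_q(\kappa)$ times that of $\theta\cdot H_k$. This projection is sub-Gaussian, so its moments determine its law. Hence $(\rho,\kappa)\mapsto N_{\rho,\kappa}(\lambda)$ is weakly continuous, and $\mathbb EF$ converges to the right value for $f\in C_c^\infty$. For $f=|z|^2$, use that (1) has second moment $\rho^2|\bar\lambda|^2+p_2(\kappa)\operatorname{tr}\mathrm{Cov}\,\lambda$. When $\bar\lambda=0$, the row sum does not enter.

*Concentration.* The Hessian of $f$ is bounded. So changing row $\beta$ of $H_\ell$ changes $F$ by at most

$$C|\nabla_{\ell,\beta}F|+\frac Cn\sum_\alpha(A_\ell)_{\alpha\beta}^2\le C|\nabla_{\ell,\beta}F|+\frac{CR^2}n .$$

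The gradient in $H_\ell$ is $n^{-1}A_\ell^\top D_\ell$, where row $\alpha$ of $D_\ell$ is the gradient of $f$ in block $\ell$ at neuron $\alpha$. Either $D_\ell$ has bounded entries or $D_\ell=2A_\ell H_\ell$. In both cases $\|D_\ell\|_n\le C$, so $\sum_\beta|\nabla_{\ell,\beta}F|^2\le C/n$. Apply (F1) to $F$ and $-F$ with $v=C/n$. ∎

### B.3 Permutation Conditioning

Put $u^j=\Pi_{\ell(j)}h^j$, so that $g^j=A_{\ell(j)}u^j$. The vectors $u^1,\dots,u^{j-1}$ determine $h^1,\dots,h^j$. Let $I_j=\{i<j:\ell(i)=\ell(j)\}$, and write $u^{I_j}$ for the array with columns $u^i$, $i\in I_j$. The following objects are functions of $u^1,\dots,u^{j-1}$:

- $\mathcal U_j$ is the set of $v\in\mathbb R^n$ for which the rows of $(u^{I_j},v)$ are a rearrangement of those of $(h^{I_j},h^j)$.
- $\mathcal G_j$ is the group of permutation matrices fixing every $u^i$ with $i\in I_j$.

**Lemma B.3.** *The group $\mathcal G_j$ acts transitively on $\mathcal U_j$. Given $u^1,\dots,u^{j-1}$, the vector $u^j$ is uniform on $\mathcal U_j$.*

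*Proof.* The group preserves $\mathcal U_j$. If $v,v'\in\mathcal U_j$, some permutation takes $(u^{I_j},v)$ to $(u^{I_j},v')$, and it lies in $\mathcal G_j$.

Fix possible values $v^1,\dots,v^{j-1}$. By induction on $i$, the event $\{u^i=v^i\text{ for all }i<j\}$ equals

$$\{\Pi_{\ell(i)}\,h^i(v^1,\dots,v^{i-1})=v^i\text{ for all }i<j\},$$

in which the $h^i$ are deterministic. For $\Gamma\in\mathcal G_j$, the substitution $\Pi_{\ell(j)}\mapsto\Gamma\Pi_{\ell(j)}$ preserves this event and the law of the permutations. On the event, it sends $u^j$ to $\Gamma u^j$. A law invariant under a transitive action is uniform. ∎

## C Proof of the Exchangeable Master Theorem

**Proof organization.** We first couple a finite-valued program with an independent sample, to which Lemma B.2 applies. We then approximate a regular program by finite-valued ones.

### C.1 Finite-Valued Nonlinearities

**Proposition C.1.** *Theorem 5.2 holds for regular Netsor programs in which each $\phi_j$ takes finitely many values.*

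*Proof.* Sample independent arrays $H_\ell$ with i.i.d. rows of law $\lambda^m_\ell$. Let $H^j$ be the column of $H_{\ell(j)}$ belonging to line $j$. Construct $u^1,\dots,u^m$ in order, choosing $u^j$ uniformly among the elements of $\mathcal U_j$ nearest to $H^j$ in Hamming distance. The set $\mathcal U_j$ is nonempty because, by construction, $u^{I_j}$ is a rearrangement of $h^{I_j}$.

*The construction has the correct law.* Fix values $v^1,\dots,v^{j-1}$ of positive probability. Then

$$\mathbb P(u^i=v^i\text{ for all }i<j\mid H)=\prod_{i<j}k_i(v^i\mid H^i),\tag{5}$$

where $k_i(\cdot\mid y)$ is the uniform law on the points of $\mathcal U_i(v^1,\dots,v^{i-1})$ nearest to $y$.

Let $\Gamma\in\mathcal G_j$ permute the rows of $H_{\ell(j)}$. The factors with $i\notin I_j$ are unaffected. For $i\in I_j$, the permutation $\Gamma$ preserves $\mathcal U_i$ and fixes $v^i$, so

$$k_i(v^i\mid\Gamma H^i)=k_i(\Gamma^{-1}v^i\mid H^i)=k_i(v^i\mid H^i).$$

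Thus both (5) and the law of $H$ are invariant. By Bayes' formula, the law of $H^j$ given $u^1,\dots,u^{j-1}$ is $\mathcal G_j$-invariant. The nearest-point rule is equivariant, so the conditional law of $u^j$ is invariant too, and hence uniform on $\mathcal U_j$. By Lemma B.3, the constructed sequence has the same law as that of the program.

*The construction stays close to $H$.* Let $\Delta_j$ be the fraction of coordinates at which $u^j$ and $H^j$ differ. We show by induction that $\Delta_j\to0$ and $L^j\to\mu_j$ exponentially. The convergence $L^0\to\mu_0$ is assumed.

Suppose the claims hold before line $j$. Let $\lambda=\lambda^j_{\ell(j)}$. The nonlinearities are almost everywhere continuous and finite-valued, and $L^{j-1}\to\mu_{j-1}$. Hence $\mathrm{emp}(h^{I_j},h^j)\to\lambda$ exponentially in total variation. Also $\mathrm{emp}(u^{I_j},H^j)\to\lambda$ exponentially, by Hoeffding's inequality for $(H^{I_j},H^j)$ and because $\Delta_i\to0$ for $i\in I_j$.

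Let $n_1(a,b)$ and $n_2(a,b)$ count the rows equal to $(a,b)$ in $(h^{I_j},h^j)$ and $(u^{I_j},H^j)$ respectively. For each $a$, the two counts have the same sum over $b$. Within each class $\{\beta:u^{I_j}_\beta=a\}$, replace the surplus values of $H^j$ by the missing ones. This changes $\frac12\sum|n_1-n_2|$ coordinates and produces an element of $\mathcal U_j$. Therefore

$$\Delta_j\le\frac1{2n}\sum_{a,b}|n_1(a,b)-n_2(a,b)|\to0\quad\text{exponentially}.$$

For every $i\le j$ we now have

$$\|g^i-A_{\ell(i)}H^i\|_n\le R\,\|u^i-H^i\|_n\le C\sqrt{\Delta_i}.$$

Lemma B.2, applied to the columns $H^1,\dots,H^j$, gives $L^j\to\mathcal T(\lambda^j_1,\dots,\lambda^j_r)=\mu_j$ exponentially. ∎

### C.2 Removing the Quantization

Fix a regular program. For each integer $N\ge1$ we construct a finite-valued Netsor program with the same matrices and inputs, whose objects carry a subscript $N$.

Suppose its limit $\mu_{j-1,N}$ has been defined. Choose a translate of $N^{-1}\mathbb Z$ containing no atom of any one-dimensional marginal of $\mu_{j-1,N}$. Let $Q_{j,N}$ round each coordinate down to this grid and then clip it to $[-N,N]$. Set

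$$\phi_{j,N}=\mathring\phi_j\circ Q_{j,N}.$$

This function is finite-valued and $\mu_{j-1,N}$-almost everywhere continuous, so Proposition C.1 applies to the new program.

**Lemma C.2.** *For each $\varepsilon>0$ there are $\delta>0$ and $N_0$ with the following property. If $N\ge N_0$, $\mathcal W_2(\mathrm{law}\,Y,\mu_{j-1})\le\delta$ and $\|Y-Y'\|_{L^2}\le\delta$, then*

$$\|\phi_{j,N}(Y)-\phi_j(Y';\mathrm{law}\,Y')\|_{L^2}\le\varepsilon .$$

*Proof.* Otherwise there are counterexamples $(Y_k,Y'_k)$ with $\delta_k\to0$ and $N_k\to\infty$. By gluing optimal couplings, realize them on one space so that $Y_k$ and $Y_k'$ tend in $L^2$ to some $Z\sim\mu_{j-1}$. Then $Q_{j,N_k}(Y_k)\to Z$ in probability. By regularity, both $\phi_{j,N_k}(Y_k)$ and $\phi_j(Y'_k;\mathrm{law}\,Y'_k)$ tend to $\mathring\phi_j(Z)$ in probability. For large $k$ their squares are bounded by the uniformly integrable variables $C(1+|Y_k|^2+|Y_k'|^2)$. So both converge in $L^2$, a contradiction. ∎

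*The limits are close.* We claim that $\mu_{j,N}\to\mu_j$ in $\mathcal W_2$ as $N\to\infty$. This is trivial for $j=0$. Assume it for $j-1$, and couple $Y\sim\mu_{j-1,N}$ optimally with $Y'\sim\mu_{j-1}$. Lemma C.2, applied to each line $i\le j$, gives $\lambda^j_{\ell,N}\to\lambda^j_\ell$. Lemma B.1 then gives the claim for $j$.

*The executions are close.* We claim that for every $\varepsilon>0$ and every sufficiently large fixed $N$, the event $\|z^j-z^j_N\|_n>\varepsilon$ has exponentially small probability. Again $j=0$ is trivial.

For the inductive step, take $\delta\le\varepsilon/2$ from Lemma C.2 with tolerance $\varepsilon/(2R)$. For large $N$, outside an exponentially small event,

$$\mathcal W_2(L_N^{j-1},\mu_{j-1})\le\delta,\qquad\|z^{j-1}-z^{j-1}_N\|_n\le\delta .$$

The first bound follows from Proposition C.1 and the preceding claim, and the second from the induction hypothesis. Apply Lemma C.2 to the rows of $z_N^{j-1}$ and $z^{j-1}$ at a uniformly chosen index. It gives $\|h^j-h^j_N\|_n\le\varepsilon/(2R)$. Hence $\|g^j-g^j_N\|_n\le\varepsilon/2$, which proves the claim.

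Finally,

$$\mathcal W_2(L^m,\mu_m)\le\|z^m-z^m_N\|_n+\mathcal W_2(L^m_N,\mu_{m,N})+\mathcal W_2(\mu_{m,N},\mu_m).$$

Given $t>0$, fix $N$ large. Each term is then at most $t/3$ outside an exponentially small event. The statement about $\psi$ follows because $\nu\mapsto\int\psi\,d\nu$ is $\mathcal W_2$-continuous at $\mu_m$. This proves Theorem 5.2. ∎

## D Proof of the Converse

Statement 1 implies statement 2 by Theorem 5.2 and Remark 5.3.

**The limits determine the types.** Let $\xi$ be a standard Gaussian. For each $q\ge2$, choose a bounded Lipschitz $f_q$ such that $f_q(\xi)$ has mean zero and nonzero $q$th cumulant. Centering $\min(\xi^2,B)$ works for large $B$, because every cumulant of $\xi^2$ is positive.

Fix a monomial $\prod_{t=1}^Tp_{q_t}(\kappa_{\ell_t})$. Consider the program that computes every $W_\ell\mathbf 1$ and, for each $t$, computes $W_{\ell_t}f_{q_t}(x)$ for $q_t$ fresh Gaussian inputs $x$. In the limit, $W_\ell\mathbf 1$ becomes $\rho_\ell$.

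Each $\lambda^m_\ell$ is a product law. By (1), the remaining outputs are therefore independent given the types, and they are uniformly sub-Gaussian. Those in group $t$ have a common conditional law, whose $q_t$th cumulant is a known nonzero multiple of $p_{q_t}(\kappa_{\ell_t})$.

The $q$th cumulant of a law is the mean of a universal polynomial in $q$ independent samples. Multiplying these polynomials over $t$, we see that the limit of the program determines

$$\mathbb E\Big[u(\rho_1,\dots,\rho_r)\prod_tp_{q_t}(\kappa_{\ell_t})\Big]$$

for every bounded continuous $u$. By the Stone–Weierstrass theorem on $\mathcal K^r$, these numbers determine the law of the types.

**Statement 2 implies statement 1.** The program $g^\ell=W_\ell\mathbf 1=A_\ell\mathbf 1$ shows that the row sums converge in $\mathcal W_2$. As $\mathcal K$ is compact, the empirical laws of the types are tight. Along any weakly convergent subsequence, Theorem 5.2 applies, since its proof is unchanged along a subsequence of widths. All subsequential limits therefore give the same limits of programs. By the first part, they coincide. ∎

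## E Proof of the Master Theorem for Rotations

The induction follows the outline of [20], with (F2) and (F3) replacing the conditional independence of the coordinates. Call an event *negligible* if its probability is $O(n^{-K})$ for every $K$. In this section, convergence means that each fixed deviation is negligible.

### E.1 Nonsingular Covariance

Assume $\Sigma$ in (4) is positive definite. We prove two statements by induction on $j$.

- **(M)** For every controlled $\psi$, the average of $\psi(z^j_\alpha)$ converges to $\mathbb E\psi(Z)$.
- **(N)** For each Lebesgue-null Borel set, the event that some $z^j_\alpha$ lies in it is negligible.

Both hold for the inputs, since controlled functions have all Gaussian moments. Applying (M) to high powers shows that, for controlled $f$ and $\eta>0$,

$$\max_\alpha|f(z^j_\alpha)|\le n^\eta\quad\text{outside a negligible event}.\tag{6}$$

**Setup.** Assume (M) and (N) for $j-1$. Write $A=A_{\ell(j)}$, $I=I_j$ and $u^i=O_{\ell(i)}h^i$. Decompose $h^j=\sum_{i\in I}b_ih^i+h^\perp$ orthogonally, and put $\sigma=\|h^\perp\|_n$. By (M), the normalized Gram matrix of $(h^I,h^j)$ converges to a nonsingular block of $\Sigma$. So $(b,\sigma)\to(\mathring b,\mathring\sigma)$ with $\mathring\sigma>0$. These limits are the regression coefficients and the conditional standard deviation of the new coordinate of $Z$.

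Condition on $x,u^1,\dots,u^{j-1}$. A Haar matrix conditioned on its values on a subspace restricts to a Haar isometry between the orthogonal complements [16]. Applying this at each successive line gives

$$g^j=\sum_{i\in I}b_ig^i+\sigma A\omega,$$

where $\omega$ is uniform on the sphere of radius $\sqrt n$ in $V=\{u^i:i\in I\}^\perp$.

Let $\xi$ be as in (F3), put $X=A\xi$, and let $S$ be the normalized Gram matrix of $h^I$. The variance of $X_\alpha$ is

$$v_\alpha=\frac n{n-|I|}\Big(|A_\alpha|^2-\frac1n(g^I_\alpha)^\top S^{-1}g^I_\alpha\Big).$$

By (6), $v_\alpha\to1$ uniformly in $\alpha$. Outside a negligible event, (F2) therefore applies to $X$ with $q=4n^{1-\varepsilon}$.

**Inductive step for (M).** Put $F_\alpha(y)=\psi(z^{j-1}_\alpha,\,b\cdot g^I_\alpha+\sigma y)$, and let $\bar F_\alpha$ be $F_\alpha$ clipped to $[-B,B]$, with $B=n^{\varepsilon/4}$. For $(b,\sigma)$ near their limits, $|F_\alpha(y)|\le\psi_1(z^{j-1}_\alpha)\psi_2(y)$ for fixed controlled $\psi_1,\psi_2$. By (6) we may assume $\psi_1(z_\alpha^{j-1})\le n^{\varepsilon/8}$ for all $\alpha$. All moments of $\psi_2(X_\alpha)$ are uniformly bounded. Hence clipping affects the $F_\alpha(X_\alpha)$ only on a negligible event, and changes their means by $o(1)$ uniformly.

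Apply (F2) to the functions $\exp(\theta(\bar F_\alpha-\mathbb E\bar F_\alpha(X_\alpha)))$, use Hoeffding's lemma, and optimize over $\theta$. For any set $J$ of indices, this gives

$$\mathbb P\Big(\Big|\sum_{\alpha\in J}\big(\bar F_\alpha(X_\alpha)-\mathbb E\bar F_\alpha(X_\alpha)\big)\Big|>nt\Big)\le2e^{-nt^2/(2qB^2)}=2e^{-t^2n^{\varepsilon/2}/8}.$$

Split the indices into two halves. On each half, (F3) transfers the resulting deviation bound for the $F_\alpha$ from $A\xi$ to $A\omega$, at the cost of a factor $C\sqrt n$. Thus

$$\frac1n\sum_\alpha\psi(z^j_\alpha)-\frac1n\sum_\alpha\Psi(z^{j-1}_\alpha;b,\sigma\sqrt{v_\alpha})\to0 .$$

Here $\Psi(z;b,\sigma)=\mathbb E\,\psi(z,\,b\cdot g^I+\sigma\zeta)$, where $\zeta\sim\mathcal N(0,1)$ and $g^I$ denotes the corresponding coordinates of $z$.

Differentiating the Gaussian density gives $\nabla_b\Psi=g^I\,\mathbb E[\zeta\psi]/\sigma$ and $\partial_\sigma\Psi=\mathbb E[(\zeta^2-1)\psi]/\sigma$. Near $(\mathring b,\mathring\sigma)$, these derivatives and $\Psi$ itself are bounded by one controlled function of $z$. By (M) for $j-1$, we may replace the parameters by their limits, and the second average converges to $\mathbb E\,\Psi(Z;\mathring b,\mathring\sigma)=\mathbb E\,\psi(Z)$.

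**Inductive step for (N).** By Fubini's theorem, a null set has null sections over all $z$ outside another null set. By (N) for $j-1$, the rows $z^{j-1}_\alpha$ avoid the latter outside a negligible event. When $\sigma>0$ and $v_\alpha>0$, the coordinate $g^j_\alpha$ has a conditional density, so it avoids its section almost surely.

### E.2 General Covariance

Go through the lines in order. Delete line $j$ if $\phi_j(Z)=\sum_ic_{ji}\phi_i(Z)$ almost surely for some coefficients, where the sum runs over retained $i\in I_j$. In that case substitute $\sum_ic_{ji}g^i$ for $g^j$ in the later nonlinearities and in $\psi$. These functions remain controlled.

Under (4), the same linear relations hold among the coordinates of $Z$. So the reduced program has as its covariance the retained block of $\Sigma$, which is positive definite by construction.

In the retained coordinates, each relation among the $\phi_i$ holds Lebesgue-almost everywhere. By (N), outside a negligible event, all these relations hold at every neuron of the reduced execution. The substituted vectors then satisfy the original recursion (2), so they are the original execution. Statement (M) for the reduced program proves Theorem 5.7. ∎
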